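# The Exact Privacy Cost of Preserving Long Itemsets

Claude

*Autonomous unpublished manuscript*

## Abstract

When the $M$ attributes of a record are perturbed independently, their privacy parameters add. Yet a miner of itemsets of length at most $k$ examines only $k$ attributes at a time. We ask how private the record can be made by correlating the perturbations, if every set of $k$ attributes must still be perturbed *exactly* as before.

We answer this question for long itemsets. For any fixed finite list of per-attribute matrices with positive entries, each used equally often, and for $k/M\to\kappa\in(0,1]$, we determine the limit of the least pure local privacy parameter per attribute. The limit is a finite-dimensional eigenvalue optimization. We solve it in closed form for MASK and for gamma-diagonal attributes, where the answer changes form at $\kappa=2\min(p,1-p)$, with $p$ the probability of retaining a value. For arbitrary finite matrices with privacy parameters $\varepsilon_j$, and every $k$, our construction achieves the parameter $\sigma\sqrt{2k}+\sigma^2/4+\sigma+2$, where $\sigma^2=\sum_j\varepsilon_j^2$. The constant $\sqrt2$ is optimal.

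## 1 Introduction

People who distrust a data collector can protect themselves by randomizing their answers before submitting them. The simplest method treats each answer separately, and it makes aggregate statistics easy to recover. Its weakness is that the guarantee for the whole record deteriorates with every additional question.

Suppose, for example, that a clinic asks about three symptoms in order to learn which *pairs* occur together. Each patient flips each answer with probability $1/4$. A particular pattern of zero, one, two or three flips then has probability $27/64$, $9/64$, $3/64$ or $1/64$, so a report can favor one medical history over another by a factor of 27. Now change these probabilities to $26/64$, $10/64$, $2/64$ and $2/64$. Every pair of answers has the same distribution as before, and the factor falls to 13.

### 1.1 Faithful Perturbation

The FRAPP framework of Agrawal and Haritsa [1] is the natural setting for this observation. It describes a mechanism by a matrix on whole records, and allows the columns of the database to be perturbed dependently. Privacy is measured by the *amplification* $\gamma$ of this matrix [7]. The support of an itemset, however, is reconstructed from a smaller matrix, induced on the attributes of that itemset alone.

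FRAPP computes the small matrices from the large one. We ask the converse question:

> If all the matrices induced on at most $k$ attributes are those of a given independent scheme, how small can the amplification of the large matrix be?

We call such a large matrix *$k$-faithful*, and denote the least amplification by $\gamma_k$. Our main result finds its exponential growth rate when $k$ is proportional to $M$.

For instance, consider the MASK scheme [15], which retains each bit with probability $p\in(1/2,1)$, and put $\theta=2p-1$. If $k/M\to\kappa\ge2(1-p)$, then
$$\frac{\ln\gamma_k}{M}\longrightarrow\ln\frac{1+\theta}{1-\theta}-(1-\kappa)\ln\frac{1+\theta^2}{1-\theta^2}.$$
The first term is the cost of independent perturbation, and the second is the largest possible saving.

Lower bounds on $\gamma_k$ come from testing a matrix against polynomials of degree $k$. Two simple kinds of nonnegative polynomial are available: squares, and indicators of itemsets. Our key step is an application of the Schwarz lemma. It shows that products of these two kinds, together with one quadratic factor, already give the correct rate.

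### 1.2 Contributions

- An upper bound on $\gamma_k$ for all $M$ and $k$, and all finite per-attribute matrices with positive entries (Theorem 1).
- A matching lower bound on the growth rate, when a fixed list of matrices is repeated and $k/M\to\kappa>0$ (Theorem 2).
- An exactly optimal perturbation algorithm, and a closed form for the rate, when all attributes use the same gamma-diagonal matrix (Section 5 and Theorem 3).
- A composition bound for $k$-faithful matrices with the optimal leading constant (Theorem 4).

### 1.3 Organization

Section 2 sets up the model. Section 3 constructs the matrices, and Section 4 proves that their rate is optimal. Section 5 treats implementation, Section 6 gives two applications, and Section 7 tabulates the savings. Earlier work is discussed in Section 8, and open questions in Section 9.

## 2 The Faithful Perturbation Framework

**Data Model.** A record is any element $u$ of a product $U_1\times\dots\times U_M$ of finite sets. A perturbed record $v$ lies in another such product $V_1\times\dots\times V_M$. For a measure $\mu$ and a function $P$ we write $\mu(P)=\sum_v\mu(v)P(v)$. We also write $\operatorname{osc}\ell=\max\ell-\min\ell$.

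**Perturbation Model.** Attribute $j$ has a *column matrix* $B_j$, which turns $a\in U_j$ into $b\in V_j$ with probability $B_j(b\mid a)>0$. Independent perturbation of $u$ has the law
$$\mu_u(v)=\prod_jB_j(v_j\mid u_j).$$
A general perturbation matrix $A$ assigns to each $u$ a probability distribution $A_u=A(\cdot\mid u)$.

### 2.1 Privacy Guarantees

The amplification of $A$ is the least $\gamma$ such that $A(v\mid u)\le\gamma A(v\mid u')$ for all $u,u',v$. Its logarithm is the pure local differential privacy parameter. Let $\varepsilon_j$ be this parameter for $B_j$. Independent perturbation has parameter $\sum_j\varepsilon_j$.

### 2.2 Reconstruction Model

Let $1\le k\le M$. The matrix $A$ is **$k$-faithful** if, for every $u$, the distributions $A_u$ and $\mu_u$ have the same marginal on every set of at most $k$ attributes. We let $\gamma_k$ be the least amplification of such a matrix.

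Under a $k$-faithful matrix, each table on at most $k$ attributes has the same distribution as under independent perturbation, whatever the original database. The miner therefore uses the same reconstruction matrices, and each support estimate has the same error distribution. The joint law of estimates that together involve more than $k$ attributes may change.

A function of $v$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ attributes. The degree of a product is at most the sum of the degrees. Faithfulness is equivalent to
$$A_u(P)=\mu_u(P)\quad\text{for all $u$ and all $P$ of degree at most $k$.}\tag{1}$$

### 2.3 Cost of a Column

Let $\beta$ be a positive probability vector on a finite set, let $\ell$ be a real function on that set, and let $t\ge0$. With $f$ ranging over real functions satisfying $\beta(f^2)=1$, and with variances taken under $\beta$, define
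$$\psi^\circ_\beta(\ell,t)=\max_f\big[\beta(\ell f^2)-2t\operatorname{Var}f\big],\qquad
\varphi^\circ_\beta(\ell,t)=\max_f\ \ln\frac{\beta(e^\ell f^2)}{1+(e^{2t}-1)\operatorname{Var}f}.$$
If $\Pi$ is the projection onto constants in $L^2(\beta)$, then $\psi^\circ$ is the largest eigenvalue of $\ell-2t(I-\Pi)$. Likewise, $e^{\varphi^\circ}$ is the largest eigenvalue of $e^{-2t(I-\Pi)}e^{\ell}$. Put
$$\psi_\beta=\max\{\psi_\beta^\circ,\ \max\ell-t\},\qquad \varphi_\beta=\max\{\varphi_\beta^\circ,\ \max\ell-t\}.\tag{2}$$
The parameter $t$ is a price per unit of degree. In (2), the first branch will correspond to squares and the second to indicators.

Hoeffding's lemma [9] states that $\ln\mathbb E e^X\le\mathbb EX+(\operatorname{osc}X)^2/8$. Apply it under the probability measure $f^2\beta$, and use $\ln(1+(e^{2t}-1)\delta)\ge2t\delta$ for $0\le\delta\le1$. This gives
$$\varphi^\circ_\beta\le\psi^\circ_\beta+\tfrac18(\operatorname{osc}\ell)^2,\qquad \varphi_\beta\le\psi_\beta+\tfrac18(\operatorname{osc}\ell)^2.\tag{3}$$

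For a column matrix $B$ and a real function $g$ on its outputs, write $\beta_a=B(\cdot\mid a)$ and $\ell_a=\ln\beta_a-g$. The *cost* of the column is
$$G_B(g,\tau,t)=\max_a\psi_{\beta_a}(\ell_a,\tau)+\max_a\varphi_{\beta_a}(-\ell_a,t).\tag{4}$$
The first term will control the largest entries of $A$, and the second the smallest. Taking $f=1$ and using Jensen's inequality shows that $G_B\ge0$.

## 3 Construction of the Perturbation Matrix

We start from $\mu_u$ and remove its mass wherever it is too large relative to a fixed reference measure. We then add a small multiple of the reference measure everywhere. The task is to show that the marginals can be repaired using only the mass that was kept.

**Theorem 1.** *Let $B_1,\dots,B_M$ be column matrices with positive entries, and let $1\le k\le M$. For any $\tau,t\ge0$ and any real functions $g_j$ on $V_j$,*
$$\ln\gamma_k\le k(\tau+t)+\sum_{j=1}^M G_{B_j}(g_j,\tau,t)+\Delta+2,$$
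*where $\Delta^2=\sum_j\max_a\big(\operatorname{osc}(\ln B_j(\cdot\mid a)-g_j)\big)^2$.*

### 3.1 A Bound for Low-Degree Functions

Given a positive product probability measure $\mu=\beta_1\otimes\dots\otimes\beta_M$, define
$$\|P\|_*=\sup\Big|\mu\Big(P\prod_jh_j(v_j)\Big)\Big|,$$
where the supremum is over complex functions with $|h_j|\le1$. This norm satisfies $|\mu(P)|\le\|P\|_*\le\mu(|P|)$. It is unchanged when $P$ is multiplied by a product of single-attribute functions of modulus one.

**Lemma 1.** *If $P$ has degree at most $k$, $S=\sum_j\ell_j(v_j)$ with real $\ell_j$, and $t\ge0$, then*
$$\|e^SP\|_*\le\exp\Big(kt+\sum_j\varphi_{\beta_j}(\ell_j,t)\Big)\|P\|_*.$$

**Proof.** For $t=0$ we have $\varphi=\max\ell$, and the claim is immediate. So let $r=e^{-t}<1$, and fix functions $h_j$ with $|h_j|\le1$.

Consider one column and drop its index. Put $x=re^{\ell-\varphi}$. The second branch of (2) gives $0<x\le1$. The first gives, for every real $f$,
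$$\beta(e^{\ell-\varphi}f^2)\le\beta(f)^2+r^{-2}\operatorname{Var}f,$$
which rearranges to $(1-r^2)\beta(f)^2\le\beta((1-rx)f^2)$. For $f=1/(1-rx)$ this says $(1-r^2)\beta(f)\le1$, or equivalently
$$\beta\Big(\frac{x-r}{1-rx}\Big)\le0.\tag{5}$$

For an output value $b$, let $y=x(b)h(b)$. Given a complex number $c_b$ with $|c_b|\le1$, set
$$F(b,z)=\frac{y+c_b\zeta}{1+\bar yc_b\zeta},\qquad \zeta=\frac{r-z}{1-rz}.$$
This function is analytic and bounded by 1 on $|z|<1$, and $F(b,r)=y$.

As $c_b$ varies, $F(b,0)$ fills a closed disc $D_b$, possibly a single point. After a rotation taking $y$ to $|y|$, this disc has a diameter with endpoints $(|y|\pm r)/(1\pm r|y|)$. Hence
$$|\operatorname{center}D_b|-\operatorname{radius}D_b=\frac{|y|-r}{1-r|y|}\le\frac{x(b)-r}{1-rx(b)}.$$
The set $\sum_b\beta(b)D_b$ is the disc with the averaged center and the averaged radius. By (5) it contains 0. We may therefore choose the $c_b$ so that
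$$\sum_b\beta(b)F(b,0)=0.\tag{6}$$

Do this in every column, and define
$$H(z)=\mu\Big(P\prod_jF_j(v_j,z)\Big).$$
Then $H$ is analytic on the unit disc, and $|H|\le\|P\|_*$ there. Each summand of $P$ omits at least $M-k$ attributes. By (6), each omitted attribute contributes a factor that vanishes at $z=0$. So $H$ vanishes there to order at least $M-k$, and the Schwarz lemma gives $|H(r)|\le r^{M-k}\|P\|_*$. On the other hand,
$$H(r)=r^Me^{-\sum_j\varphi_j}\,\mu\Big(e^SP\prod_jh_j\Big).$$
Taking the supremum over the $h_j$ proves the lemma. ∎

### 3.2 Repairing the Marginals

**Proof of Theorem 1.** If $\Delta=0$, no $B_j$ depends on its input, and $\gamma_k=1$. Assume $\Delta>0$.

Let $\nu(v)=\exp\sum_jg_j(v_j)$. Let $\Psi$ be $k\tau$ plus the sum over columns of the first term of (4). Let $\Phi$ be $kt$ plus the sum of the second term. None of these depends on the record, and $\Psi+\Phi\ge0$.

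Fix $u$, and write $\mu=\mu_u=e^S\nu$, so that $S$ is a sum of single-attribute functions. Let $P$ be real and of degree at most $k$. Lemma 1, applied to $-S$, gives
$$|\nu(P)|\le e^\Phi\|P\|_*.\tag{7}$$
For $s>0$ we have $\psi(s\ell,s\tau)=s\psi(\ell,\tau)$. Thus Lemma 1 at price $s\tau$, together with (3), gives
$$\|e^{sS}P\|_*\le e^{s\Psi+s^2\Delta^2/8}\|P\|_*.$$
Take $s=4/\Delta$ and $Y=s(S-\Psi-\Delta)$. Then $\|e^YP\|_*\le e^{-2}\|P\|_*\le\frac13\|P\|_*$.

The fraction of mass that we remove is
$$\chi=\min\{1,e^{2Y}\}=e^Ye^{-|Y|}=\int_{\mathbb R}e^Ye^{iyY}\frac{dy}{\pi(1+y^2)}.$$
Each $e^{iyY}$ is a product of single-attribute functions of modulus one. Therefore $\|\chi P\|_*\le\frac13\|P\|_*$.

Let $\mu_0=(1-\chi)\mu$. This measure vanishes where $S\ge\Psi+\Delta$, so $0\le\mu_0\le e^{\Psi+\Delta}\nu$. The triangle inequality gives
$$\|P\|_*\le\mu_0(|P|)+\tfrac13\|P\|_*,\qquad\text{hence}\qquad\|P\|_*\le\tfrac32\mu_0(|P|).$$
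With $c=e^{-\Phi}/3$, inequality (7) now yields
$$|\mu(P)-\mu_0(P)-c\nu(P)|\le\tfrac13\|P\|_*+\tfrac13\|P\|_*\le\mu_0(|P|).$$

By the Hahn–Banach theorem, the linear functional on the left extends from functions of degree at most $k$ to all real functions, with the same bound. The extension is a signed measure $\mu_1$ with $|\mu_1(v)|\le\mu_0(v)$ for every $v$. Set
$$A_u=c\nu+\mu_0+\mu_1.$$
This measure is positive and satisfies (1). In particular, its total mass is one. For every $u$,
$$c\nu\le A_u\le(c+2e^{\Psi+\Delta})\nu.$$
The amplification is thus at most $1+6e^{\Psi+\Phi+\Delta}\le7e^{\Psi+\Phi+\Delta}$, and $\ln7<2$. ∎

## 4 Optimality of the Construction

The construction uses a product reference measure and a very particular family of analytic functions. We now show that neither choice loses anything in the growth rate.

**Theorem 2.** *Fix column matrices $B_1,\dots,B_J$ with positive entries, and use each for $M/J$ attributes. If $M\to\infty$ through multiples of $J$ and $k/M\to\kappa\in(0,1]$, then $M^{-1}\ln\gamma_k\to E(\kappa)$, where*
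$$E(\kappa)=\inf_{\tau,t\ge0,\ g_1,\dots,g_J}\Big[\kappa(\tau+t)+\frac1J\sum_{j=1}^JG_{B_j}(g_j,\tau,t)\Big].\tag{8}$$

As a function on $(0,\infty)$, $E$ is a nonnegative infimum of affine functions. It is therefore concave and continuous, and the choice $\tau=t=0$ shows that it is bounded. For fixed $g_j$ we have $\Delta=O(\sqrt M)$, so Theorem 1 gives $\limsup M^{-1}\ln\gamma_k\le E(\kappa)$.

For the lower bound, we first build polynomials that attain $\psi$ and $\varphi$. We then combine them so that they point to the same row of $A$. Finally, we find one large and one small entry in that row.

### 4.1 Test Polynomials

**Lemma 2.** *Fix $\beta$, $\ell$ and $t\ge0$. Let $\mu=\beta^{\otimes m}$ and $S=\sum_{i\le m}\ell(v_i)$. As $m\to\infty$, there are functions $P,P'\ge0$ with $\mu(P)=\mu(P')=1$, of degrees at most $d$ and $d'$, such that*
$$\mu(PS)-td\ge m\psi_\beta(\ell,t)-o(m),\qquad \ln\mu(P'e^S)-td'\ge m\varphi_\beta(\ell,t)-o(m).$$

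**Proof.** The second branches of (2) are attained by the normalized indicator of $(b,\dots,b)$, where $b$ maximizes $\ell$.

For either first branch, take a maximizing $f$ and let $\delta=\operatorname{Var}f$. Write $f=\beta(f)+(f-\beta(f))$ and expand $f^{\otimes m}=\sum_{i=0}^mQ_i$, where $Q_i$ collects the products with exactly $i$ centered factors. The $Q_i$ are orthogonal, $Q_i$ has degree at most $i$, and
$$\mu(Q_i^2)=\binom mi\delta^i(1-\delta)^{m-i}.$$

For $\psi^\circ$, let $Q$ be the sum of the $Q_i$ with $i\le\delta m+m^{2/3}$. By Chebyshev's inequality, $\mu((f^{\otimes m}-Q)^2)\to0$. Since $S/m$ is bounded, $P=Q^2/\mu(Q^2)$ satisfies $\mu(PS)=m\beta(\ell f^2)+o(m)$. Its degree is at most $2\delta m+o(m)$.

For $\varphi^\circ$, the triangle inequality in $L^2(e^S\mu)$ gives an index $i$ with
$$\mu(e^SQ_i^2)\ge\beta(e^\ell f^2)^m/(m+1)^2.$$
The binomial theorem gives $e^{2ti}\mu(Q_i^2)\le(1+(e^{2t}-1)\delta)^m$. Take $P'=Q_i^2/\mu(Q_i^2)$ and $d'=2i$. ∎

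### 4.2 Matching the Outputs

A column has *kind* $j$ if it uses $B_j$. A *block* is a list of columns containing each kind equally often.

For an input $u$ and an output $v$ of a block of length $m$, their *type* $q(u,v)$ is the empirical distribution of the triples (kind, input value, output value). There are polynomially many types. For a distribution $q$ on triples, let $\bar q$ be its marginal on (kind, output value), and put
$$L(q)=\sum_{j,a,b}q(j,a,b)\ln B_j(b\mid a).$$
Then $\mu_u(v)=e^{mL(q(u,v))}$.

A *test* on a block is a pair $(u,P)$ with $P\ge0$ and $\mu_u(P)=1$. It defines a probability distribution $P\mu_u$ on outputs. Tests are concatenated by joining their inputs and multiplying their functions.

Take two tests $(u,P)$ and $(u',P')$ on a block of any length $m$. Let $q$ be the *mean* type under the first. Let $q'$ be a type that has probability $\xi>0$ under the second. Define $\mathcal K$ to be the closure of the set of all vectors $(\bar q-\bar q',x,x',y)$ obtained in this way with
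$$\deg P\le xm,\qquad\deg P'\le x'm,\qquad y\le L(q)-L(q')+\frac{\ln\xi}m.\tag{9}$$

**Lemma 3.** *For every $\kappa>0$, we have $(0,\kappa,\kappa,E(\kappa))\in\mathcal K$.*

**Proof.** Under concatenation, types are averaged and degree bounds add. The probability of the averaged type is at least the product of the separate probabilities. So concatenation realizes every rational convex combination, and $\mathcal K$ is convex.

The origin lies in $\mathcal K$. To see this, take $u=u'$ and $P=P'=1$, and let $m\to\infty$. By Chebyshev's inequality, some type within $O(m^{-1/2})$ of the mean has probability at least $m^{-O(1)}$.

Suppose that the lemma fails. Strict separation gives a vector $g=(g_1,\dots,g_J)$ and real numbers $c,\tau,t$ with
$$\sup_{(z,x,x',y)\in\mathcal K}\big[cy-\langle g,z\rangle-\tau x-tx'\big]<cE(\kappa)-\kappa(\tau+t).\tag{10}$$
Since $x$ and $x'$ may be increased and $y$ decreased, we have $c,\tau,t\ge0$. Since $0\in\mathcal K$, we have $c>0$. Rescale so that $c=1$.

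Let $S_u(v)$ be the sum, over the columns of the block, of $\ln B_j(v_i\mid u_i)-g_j(v_i)$, where $j$ is the kind of column $i$. Given two tests, choose the type $q'$ that contributes most to $\mu_{u'}(P'e^{-S_{u'}})$, and take equality in (9). The bracket in (10) is then at least
$$\frac{\mu_u(PS_u)-\tau\deg P}m+\frac{\ln\mu_{u'}(P'e^{-S_{u'}})-t\deg P'}m-O\Big(\frac{\ln m}m\Big).$$

On the columns of kind $j$, let $u$ be constant and equal to an input attaining the first maximum in (4). Let $u'$ be constant and equal to an input attaining the second. Let $P$ and $P'$ be the products over kinds of the corresponding functions from Lemma 2. As $m\to\infty$, we find that the left side of (10) is at least $J^{-1}\sum_jG_{B_j}(g_j,\tau,t)$. This contradicts (8). ∎

### 4.3 Two Entries in One Row

**Proof of Theorem 2.** Let $A$ be $k$-faithful with amplification $\gamma_k$. Averaging over simultaneous permutations of input and output columns of the same kind preserves faithfulness and the amplification bound. So we may assume that $A$ is invariant under these permutations.

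Fix $0<\kappa_0<\kappa$ and a small $\eta>0$. Lemma 3 provides tests of some fixed length $m$, with degrees at most $(\kappa_0+\eta)m$, such that
$$\|\bar q-\bar q'\|_\infty\le\eta,\qquad L(q)-L(q')+\frac{\ln\xi}m\ge E(\kappa_0)-\eta.\tag{11}$$
From now on $M$ is large, and implied constants depend only on the $B_j$.

Put $D=3J\max_j|V_j|$. Split the columns into a *main block* and a *pad*. The length $M_0$ of the main block is the largest multiple of $m$ not exceeding $(1-D\eta)M$. Choose an output $w$ of the pad that contains every pair (kind, output value) at least $2\eta M$ times.

Replace each test by the concatenation of $M_0/m$ copies on the main block, and extend $u$ and $u'$ arbitrarily over the pad. If $\eta$ is small enough, then
$$(\kappa_0+\eta)M_0+(M-M_0)+2\le k,$$
so (1) applies to all the functions used below.

*A large entry.* Let $q_0(v)$ be the type of $(u,v)$ on the main block. Define
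$$\tilde P=P\cdot\mathbf 1[v_{\rm pad}=w],\qquad R=\tilde P\cdot\big(\eta^2-\|q_0(v)-q\|_2^2\big).$$
The last factor has degree at most two. Under $P\mu_u$, the vector $q_0$ is an average of $M_0/m$ independent bounded vectors of mean $q$, and it is independent of the pad. Hence, for large $M$,
$$A_u(R)=\mu_u(R)\ge\tfrac12\eta^2\mu_u(\tilde P).$$
Also $R\le\eta^2\tilde P\,\mathbf 1[\|q_0-q\|_2<\eta]$. So some $v$ with pad $w$ and $\|q_0(v)-q\|_2<\eta$ satisfies $A(v\mid u)\ge\mu_u(v)/2$. For this $v$,
$$\ln A(v\mid u)\ge M_0L(q)-O(\eta M).\tag{12}$$

*A small entry.* On the main block, each output count of $v$ differs from the corresponding entry of $M_0\bar q'$ by at most $2\eta M$. By the choice of $w$, there is a pad output $w'$ whose counts, added to $M_0\bar q'$, equal the total counts of $v$.

Let $T$ be the set of outputs $v'$ with pad $w'$ for which $(u',v')$ has type $q'$ on the main block. Put $\tilde P'=P'\,\mathbf 1[v_{\rm pad}=w']$. Then
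$$A_{u'}(\tilde P'\mathbf 1_T)\le A_{u'}(\tilde P')=\mu_{u'}(\tilde P')\le\xi^{-M_0/m}\mu_{u'}(\tilde P'\mathbf 1_T).$$
So some $v'\in T$ satisfies $A(v'\mid u')\le\xi^{-M_0/m}\mu_{u'}(v')$, and therefore
$$\ln A(v'\mid u')\le M_0\Big(L(q')-\frac{\ln\xi}m\Big).\tag{13}$$

A permutation within kinds carries $v'$ to $v$. By invariance, the entry in (13) also occurs in row $v$. Combining (11), (12) and (13) gives
$$\ln\gamma_k\ge ME(\kappa_0)-O(\eta M).$$
Let $M\to\infty$, then $\eta\to0$, and finally $\kappa_0\to\kappa$. ∎

## 5 Implementation for Gamma-Diagonal Columns

Suppose that every attribute has $n\ge2$ values and is perturbed by the gamma-diagonal matrix of [1]. The true value is retained with probability $p\in(1/n,1)$, and is otherwise replaced by a uniformly chosen different value. The case $n=2$ is MASK, that is, Warner's randomized response [17] applied to each bit.

Here an exactly optimal matrix is easy to compute. Average any faithful matrix over permutations of the attributes and relabelings of their values. The result is faithful, has no larger amplification, and has entries that depend only on the number $d$ of changed attributes.

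Such a matrix is $k$-faithful exactly when any $i\le k$ specified attributes are all changed with probability $(1-p)^i$. Writing $y_d$ for its rescaled entries, we see that $\gamma_k$ is the least $\gamma$ for which the following linear constraints are feasible:
$$1\le y_d\le\gamma\qquad(0\le d\le M),$$
$$\sum_{d=0}^M\binom Md(n-1)^dy_d\left[\binom di-\binom Mi(1-p)^i\right]=0\qquad(1\le i\le k).$$
This program has $M+2$ variables and is solved once. Each client then performs three steps:

1. Draw $d$ with probability proportional to $\binom Md(n-1)^dy_d$.
2. Choose $d$ attributes uniformly at random.
3. Independently replace each of their values by a uniformly chosen different value.

The hidden variable $d$ resembles the randomized parameter of [1]. Randomizing the retention probability of an independent scheme would not serve our purpose, however. For $k\ge2$, a faithful random probability $\tilde p$ must have $\mathbb E\tilde p=p$ and $\mathbb E\tilde p^2=p^2$, so it is constant.

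## 6 Applications

### 6.1 The Rate for Gamma-Diagonal Columns

For the columns of Section 5, put
$$\varepsilon=\ln\frac{p(n-1)}{1-p},\qquad\alpha=\frac\varepsilon2,\qquad\theta=2p-1,$$
$$\omega=\sqrt{1-\theta^2}\,\sinh\alpha,\qquad t_0=\operatorname{artanh}(\theta\tanh\alpha).$$
For MASK these reduce to $\omega=\theta$ and $t_0=\operatorname{artanh}\theta^2$.

**Theorem 3.** *For these columns and $\kappa\in(0,1]$, let $\rho=1-\kappa$ and $\lambda=\sqrt{1-\rho^2}$. If $\kappa<2\min(p,1-p)$, then*
$$E(\kappa)=\alpha\Big(\theta\rho+\lambda\sqrt{1-\theta^2}\Big)+\operatorname{arsinh}\frac\omega\lambda-\rho\operatorname{arsinh}\frac{\rho\,\omega}{\lambda\sqrt{1+\omega^2}}-\rho t_0.$$
*If $\kappa\ge2\min(p,1-p)$, then*
$$E(\kappa)=\begin{cases}\varepsilon-2\rho t_0,&p\ge1/2,\\ \varepsilon\,(1-\rho|\theta|),&p\le1/2.\end{cases}$$

**Proof.** The cost (4) is convex in $g$, invariant under permutations of the values, and unchanged by adding a constant to $g$. We may therefore take $g$ constant, chosen so that $\ell_a=\alpha x$. Here $x$ equals $1$ at $a$ and $-1$ elsewhere, and $\beta_a(x)=\theta$.

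The plane spanned by $1$ and $x$ is invariant under $\Pi$ and under multiplication by $x$. On its orthogonal complement $\Pi=0$, so that subspace contributes no more than the second branches of (2).

On the plane, $x$ and $Z=2\Pi-I$ are reflections, and $xZ+Zx=2\theta I$. The traceless operator $\alpha x+\tau Z$ therefore has largest eigenvalue
$$F_1(\tau)=\sqrt{(\tau+\alpha\theta)^2+\alpha^2(1-\theta^2)}.$$
The operator $e^{tZ}e^{-\alpha x}$ has determinant 1 and trace $2(\cosh\alpha\cosh t-\theta\sinh\alpha\sinh t)$. The logarithm of its largest eigenvalue is thus
$$F_2(t)=\operatorname{arcosh}\Big(\sqrt{1+\omega^2}\,\cosh(t-t_0)\Big).$$
Since $-2(I-\Pi)=Z-I$, we obtain
$$E(\kappa)=\inf_{\tau\ge0}\big[\max\{\alpha,F_1(\tau)\}-\rho\tau\big]+\inf_{t\ge0}\big[\max\{\alpha,F_2(t)\}-\rho t\big].$$

With $s=\sqrt{1+\omega^2}\sinh(t-t_0)$, we have
$$\sinh F_2=\sqrt{s^2+\omega^2},\qquad F_2'=\frac{s}{\sqrt{s^2+\omega^2}}.$$
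So $F_2$, like $F_1$, is convex with slope tending to 1. Both functions equal $\alpha$ at zero. By their symmetry, the last points at which they equal $\alpha$ are $\tau_*=\max\{0,-2\alpha\theta\}$ and $t_*=\max\{0,2t_0\}$. Both have slope $|\theta|$ at these points.

The condition $\kappa\ge2\min(p,1-p)$ says that $\rho\le|\theta|$. In this case the minima occur at $\tau_*$ and $t_*$, which gives $E=\varepsilon-\rho(\tau_*+t_*)$.

Otherwise, the minima occur where the slopes equal $\rho$. The first minimum is then $\alpha(\theta\rho+\lambda\sqrt{1-\theta^2})$. The second occurs at $s=\rho\omega/\lambda$, where $\sinh F_2=\omega/\lambda$, and it gives the remaining three terms. ∎

### 6.2 Composition of Arbitrary Columns

Theorem 1 also yields a bound that depends only on the privacy parameters of the columns.

**Theorem 4.** *For any finite column matrices with positive entries and any $1\le k\le M$,*
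$$\ln\gamma_k\le\sigma\sqrt{2k}+\frac{\sigma^2}4+\sigma+2,\qquad\text{where }\sigma^2=\sum_j\varepsilon_j^2.$$
*No bound $c\,\sigma\sqrt k+C(\sigma^2+\sigma+1)$ with constants $c<\sqrt2$ and $C$ holds in general.*

**Proof.** Consider a column with parameter $\varepsilon$. Let $e^g$ be the probability vector proportional to $\min_aB(\cdot\mid a)$. All the functions $\ell_a$ then take values in one interval of length $\varepsilon$, so $\Delta\le\sigma$. We claim that, for $t>0$,
$$G_B(g,t,t)\le\frac{\varepsilon^2}{4t}+\frac{\varepsilon^2}4.\tag{14}$$

Both $\psi$ and $\varphi$ are at most the maximum of their first argument. Hence, if either term of (4) is attained on a second branch of (2), then $G_B\le\varepsilon-t\le\varepsilon^2/(4t)$.

For the first branches, drop the index $a$ and let $\beta(f^2)=1$. By Cauchy–Schwarz in $L^2(\beta)$,
$$|\beta(\ell f^2)-\beta(\ell)|\le\frac\varepsilon2\,\|f-1\|_2\,\|f+1\|_2=\varepsilon\sqrt{\operatorname{Var}f}.$$
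Thus $\psi^\circ_\beta(\pm\ell,t)\le\pm\beta(\ell)+\varepsilon^2/(8t)$. Since $\beta(e^{-\ell})=1$, Jensen's inequality and Hoeffding's lemma give $0\le\beta(\ell)\le\varepsilon^2/8$. Using (3) for $\varphi^\circ$, we find that each first branch in (4) is at most $\varepsilon^2/(8t)+\varepsilon^2/8$. This proves (14).

The case $\sigma=0$ is trivial. Otherwise, apply Theorem 1 with $\tau=t=\sigma/\sqrt{8k}$.

For sharpness, Theorem 2 turns a bound of the stated form into $E(\kappa)\le c\,\varepsilon\sqrt\kappa+C\varepsilon^2$ for MASK. By Theorem 3, for fixed $\kappa<1$,
$$\frac{E(\kappa)}\varepsilon\longrightarrow\lambda=\sqrt{\kappa(2-\kappa)}\qquad\text{as }p\downarrow\tfrac12.$$
So $c\ge\sqrt{2-\kappa}$ for every $\kappa\in(0,1)$. ∎

## 7 Performance Analysis

The table lists $E(\kappa)/\varepsilon$, the fraction of the independent scheme's privacy parameter that is needed in the limit. The entries are evaluations of Theorem 3, and involve no data.

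| Column matrix | $\kappa=0.01$ | $\kappa=0.1$ | $\kappa=0.25$ | $\kappa=0.5$ |
|---|---|---|---|---|
| MASK, $p=0.6$ | 0.16 | 0.43 | 0.65 | 0.85 |
| MASK, $p=0.9$ | 0.22 | 0.36 | 0.48 | 0.65 |
| Gamma-diagonal, $n=5$, $p=1/3$ | 0.17 | 0.42 | 0.63 | 0.82 |

For example, on very wide records, MASK with $p=0.9$ can have its privacy parameter halved while every table on a quarter of the attributes keeps its distribution. For finite $M$, Theorem 1 with constant $g$ guarantees
$$\ln\gamma_k\le ME(k/M)+\varepsilon\sqrt M+2$$
for these columns. When $M$ is small, the program of Section 5 gives the exact value.

## 8 Related Work

Amplification is due to Evfimievski, Gehrke and Srikant [7]. We take from [1] the matrix model, the distinction between dependent and independent column perturbation, and the induced itemset matrices. That paper also applies MASK to encodings in which only some bit strings are valid records. Our lower bounds assume the full product domain.

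The closest earlier optimization problem is that of Yamamoto and Shibuya [18]. They use linear programming to minimize the privacy parameter of a record when each single attribute undergoes a prescribed randomized response. This is the case $k=1$, and Section 5 extends that formulation for identical attributes. Correlated noise that improves single-attribute accuracy also appears in Duchi, Jordan and Wainwright [5], and in Ohrimenko, Wirth and Wu [13]. We know of no published determination of the rate for $k$ proportional to $M$, even for binary attributes.

Advanced composition [6, 10] gives independent perturbation an approximate privacy guarantee with leading term $\sigma\sqrt{2\ln(1/\delta)}$. Bun, Nelson and Stemmer [3, Theorem 5.1] obtain a pure guarantee of this order for binary randomized response with small parameters. Their mechanism agrees with the independent one outside an event of small probability. Theorem 4 instead covers arbitrary finite columns, preserves all $k$-attribute marginals exactly, and has the optimal leading constant, with $k$ in the role of $\ln(1/\delta)$. It does not assert closeness of the full distributions, and its additive constant makes it uninformative for small total budgets.

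Cormode, Kulkarni and Srivastava [4] estimate marginals from freely designed reports. Our optimality statements concern matrices with prescribed marginals, and do not extend to all such protocols.

The duality between limited independence and low-degree polynomials is standard [2]. Extremal probabilities for $k$-wise independent bits are studied in [14, 8]. Squared polynomials as tests go back to the classical moment problem and to bounds for codes [11], and a recent use is [16]. Lemma 1 plays the part of the weighted polynomial inequalities of Mhaskar and Saff [12], and its use of bounded complex products is in the tradition of Riesz products. What our argument adds is the choice (6), which handles all alphabets and matches the tests of Lemma 2.

## 9 Conclusions and Future Work

We determined the growth rate of the least amplification compatible with the itemset matrices of an independent scheme, for any fixed list of positive column matrices and any fixed positive ratio of itemset length to record length. The rate is attained by trimming the independent distribution and repairing its marginals. It is certified by tests built from squares and itemset indicators.

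Two questions remain. Our lower bound has an unspecified $o(M)$ error, and the next term for $k$ proportional to $M$ is not determined here. The construction in Theorem 1 is also existential. For columns that are all different, it would be useful to attain its guarantee with a polynomial-time sampler.
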